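# Rectified Flow with Õ(√k) Velocity Evaluations: Noise-Free Sampling without Polynomial Error Amplification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roy, Rinaldo and Sarkar proved that rectified flow (RF) reaches total variation error $\varepsilon$ in $\tilde O(k/\varepsilon)$ Euler steps on a target of intrinsic dimension $k$, provided that the velocity and several of its derivatives are estimated to accuracy about $\varepsilon$. We show that $\tilde O(\sqrt k)$ velocity evaluations suffice in expectation, with polylogarithmic dependence on $1/\varepsilon$. Only the velocity and its Jacobian have to be estimated, to the same accuracy up to logarithms. Our sampler is an explicit Runge–Kutta method with adaptive steps, and it injects no noise. At this accuracy the best previous bound, for any sampler, was $\tilde O(k)$. The known $\tilde O(\sqrt k)$ sampler injects noise and multiplies the estimation error by $k^{1/4}$, a loss that is unavoidable when no derivative is controlled.

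## 1 Introduction

Rectified flow, or flow matching [1, 2], generates data by integrating a learned ordinary differential equation. Roy, Rinaldo and Sarkar [3] showed that its Euler discretization on a U-shaped time grid needs $\tilde O(k/\varepsilon)$ steps. The same rate holds for DDIM [4, 5], and high-order solvers improve the dependence on $\varepsilon$ in the ambient-dimension setting [6].

Stochastic samplers have since become faster. Chen, Chewi, Daskalakis and Rakhlin [7] use $k\,\mathrm{polylog}(1/\varepsilon)$ evaluations. Chen, Chen, Chewi, Lu, Wang and Zhang [8] use $\tilde O(\sqrt k)$, which matches a lower bound of Xun and Price [10]. Wang and Zhang [9] independently obtained the ambient-dimension version. This speed has a price: with $Q\in[\sqrt k,k]$ evaluations, the sampler of [8] multiplies the estimation error by about $\sqrt{k/Q}$. For a model that is only as accurate as [3] requires, the best known cost therefore remains linear in $k$. The table omits logarithms.

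| Work | Evaluations | Sufficient $L^2$ accuracy | Injected noise |
|---|---|---|---|
| [3] | $k/\varepsilon$ | $\varepsilon$ for the velocity, Jacobian, divergence and gradient of the divergence | no |
| [7] | $k$ | $\varepsilon$ for the score | yes |
| [8] | $\sqrt k$ | $\varepsilon k^{-1/4}$ for the score | yes |
| Theorem 4.4 | $\sqrt k$ | $\varepsilon$ for the velocity and Jacobian | no |

Our contributions are the following.

1. **A quadratic speed-up at the same accuracy.** Theorem 4.4 shows that Jacobian accuracy removes the trade-off between speed and robustness.
2. **Adaptive steps without a stochastic corrector.** Nearby trajectories may use different steps and so collect different errors. This opens gaps and overlaps in the output density, which no noise is available to repair. We bound their mass by a delayed Bochner inequality (Proposition 3.2) and a fourth-moment estimate (Lemma 3.1).
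3. **One regularity argument for exact and learned trajectories.** A change of variables controls both the continuation of the flow to complex times and the perturbed Runge–Kutta stages (Lemmas A.1 and A.2).

Several ideas in our sampler and its analysis appear in [8]: dyadic steps governed by the Frobenius norm of the posterior covariance, polynomial extrapolation, and analytic continuation by Picard iteration. See also [9]. Comparing densities through one-step likelihood ratios follows [3, 4, 5], and [5] already avoids second derivatives of the error. We use no theorem of these papers in our proofs.

**Notation.** We write $C,c$ for positive universal constants, $\lesssim$ for an inequality up to such a constant, and $\phi$ for the standard Gaussian density. The norms $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean, operator and Frobenius norms. Dot products of complex vectors are bilinear.

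## 2 Background and Preliminaries

### 2.1 Rectified flow

Let $X_1\sim\pi$ be bounded and let $X_0\sim\mathcal N(0,I_d)$ be independent of it. Put $X_t=tX_1+(1-t)X_0$. The RF velocity is $v_t(x)=\mathbb E[X_1-X_0\mid X_t=x]$, and $\hat v_t$ denotes its estimate.

We use the coordinates $a=t/(1-t)$ and $z=x/(1-t)$. Let $p_a$ be the density of $aX_1+X_0$, and define
$$\mu_a(z)=\mathbb E[aX_1\mid aX_1+X_0=z]=t\,[z+v_t((1-t)z)].$$
Define $\hat\mu_a$ from $\hat v_t$ by the last expression. The RF equation becomes
$$dz/da=\mu_a(z)/a. \tag{1}$$
Its flow, which we call the *exact flow*, carries $p_a$ to $p_{a'}$. For a vector field $E$ we write
$$\|E\|_a^2=\int\big(|E|^2+\|\nabla E\|_F^2\big)\,p_a.$$

### 2.2 Posterior quantities

Write $p_a=\phi e^{\psi_a}$. The posterior of $X_1$ at $(a,z)$ is $w_{a,z}=e^{\imath}\pi$, where $\imath(x)=ax\cdot z-a^2|x|^2/2-\psi_a(z)$. Brackets $\langle\cdot\rangle$ denote integration against it. With $\mu=\mu_a(z)$, set
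$$\xi=ax-\mu,\qquad \Sigma=\langle\xi\xi^\top\rangle,\qquad T=\operatorname{Tr}\Sigma,\qquad \Pi=\langle\imath\rangle-T/2,\qquad \Omega^2=\sup_{\|M\|_F\le1}\langle(\xi^\top M\xi)^2\rangle .$$
Then $\nabla\psi_a=\mu$ and $\nabla\mu=\Sigma\succeq0$, so the exact flow is 1-Lipschitz when run backward. The directional derivative of $\Sigma$ is $\partial_u\Sigma=\langle\xi\xi^\top(\xi\cdot u)\rangle$. Hence
$$\|\Sigma\|_F\le\Omega,\qquad \|\partial_u\Sigma\|_F\le\Omega\,|\Sigma^{1/2}u|. \tag{2}$$
We also use the function
$$f=\xi\cdot(z-ax)+T=\imath-|\xi|^2/2-\Pi,\qquad \langle f\rangle=0. \tag{3}$$
Finally, suppose that a measure $\omega\le w_{a,z}$ has mass $o>0$, and let $\bar x$ be the mean of $ax$ under $\omega/o$. Cauchy–Schwarz gives
$$o\,|\bar x-\mu|^2\le\|\Sigma\|. \tag{4}$$

## 3 Stochastic Localization and the Effect of Velocity Errors

Our step sizes depend on $\Sigma$. By (2), an error in direction $u$ changes $\Sigma$ at a rate of at most $\Omega|\Sigma^{1/2}u|$. This section bounds the two factors. Both proofs are in Appendix B.

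**Fourth moments.** Stochastic localization [11] shows that, on average over time, $\Omega^2$ is linear in the dimension.

**Lemma 3.1.** *Let $|X_1|\le R$ with $R\ge1$, and let $a_*\ge1$. Let $\ell$ be an integer, larger than a universal constant, with $2^\ell\ge(2a_*R)^2$. If $\bar T\ge1$ and $\mathbb E_{p_a}T\le\bar T$ for all $a\le a_*$, then*
$$\int_{e^{-\ell}}^{a_*}\mathbb E_{p_a}\big[\Omega^2+\langle f^2\rangle\big]\,\frac{da}a\lesssim\ell^7\,\bar T.$$

**Errors made after a step is chosen.** The classical Bochner identity gives $\int|\Sigma^{1/2}E|^2p_a\le\|E\|_a^2$, even though $\|\Sigma\|$ may be of order $k$. We need more, because a step is chosen before its errors are made, and in the meantime the posterior may lose its high-variance directions. The next result allows this delay.

**Proposition 3.2.** *Let $\Lambda\ge1$ and $0\le s\le1/\Lambda$. Let $\mathcal O$ be an open set on which $\|\Sigma\|_F$, $\sqrt T$ and $\langle|f|\rangle$ are at most $\Lambda$, and $|\Pi|\le B$. Every $C^1$ field $E$ satisfies*
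$$\int_{\mathcal O}\big|\Sigma(z)^{1/2}E(z+s\mu(z))\big|^2p_a(z)\,dz\lesssim\log(2+B)\,\|E\|_{(1+s)a}^2 .$$

## 4 Main Results

Fix an accuracy $\varepsilon\in(0,1)$ and an early-stopping parameter $\delta\in(0,1/2]$. As in [3], the goal is to sample $X_{1-\delta}$. Put $a_*=(1-\delta)/\delta$.

### 4.1 Low-dimensionality of the target

**Assumption 4.1.** For some $R,K\ge1$, the support of $\pi$ lies in the ball of radius $R$ about the origin and is covered by at most $e^K$ sets of diameter at most $\delta\sqrt K$.

The support, covering and resolution conditions of [3] give $K=O(k\log N)$ and $R=N^{O(1)}$, where $N$ is their number of steps. A support whose covering numbers at radius $\rho$ are at most $(CR/\rho)^k$ has $K=O(k\log(R/\delta))$.

### 4.2 Accuracy of the velocity estimate

**Assumption 4.2.** The estimate $\hat v$ is jointly measurable and $C^1$ in space, and the following quantity is finite:
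$$\mathcal E^2=\int_0^{1-\delta}\frac t{1-t}\,\mathbb E\Big[|(\hat v_t-v_t)(X_t)|^2+(1-t)^2\|\nabla(\hat v_t-v_t)(X_t)\|_F^2\Big]dt .$$

With $E_a=\hat\mu_a-\mu_a$, this reads $\mathcal E^2=\int_0^{a_*}\|E_a\|_a^2\,da/a$. The weight $t/(1-t)$ is at most $1/(t(1-t))$, the profile of the U-shaped grid of [3]. Thus $\mathcal E$ is a continuous-time counterpart of their errors $\varepsilon_{\rm v}$ and $\varepsilon_{\rm J,1}$, up to a factor $\sqrt{\log(1/\delta)}$. We do not need their errors $\varepsilon_{\rm J,2}$ and $\varepsilon_{\rm H}$, or their global lower bound on $\nabla\hat v$.

### 4.3 An adaptive time schedule

For a large universal constant $C_0$, let
$$\ell=\big\lceil C_0\log\big(2dKR/(\delta\varepsilon)\big)\big\rceil,\qquad \kappa=K+\ell^2,\qquad h_0=1/(\ell^4\sqrt\kappa).$$
Let $m=80\ell^6$, $\theta_0=0$, and $\theta_i=(1+1/(40\ell^4))^{i-m}$ for $1\le i\le m$. The following weights are constructed in Appendix C.

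**Lemma 4.3.** *There are weights $(c_{ij})_{0\le j<i\le m}$ with $\sum_jc_{ij}=\theta_i$ and $\sum_j|c_{ij}|\le2\theta_i$ that have the following property. If $F$ is continuous and bounded by $1$ on $\{|\theta|\le2,\ |\arg\theta|\le\pi/4\}$ and holomorphic inside, then*
$$\Big|\int_0^{\theta_i}F-\sum_{j<i}c_{ij}F(\theta_j)\Big|\lesssim e^{-\ell^2}.$$

Draw $U$ uniformly from $[0,h_0]$. Starting at $-\ell+U$, divide the $\log a$ axis into *root intervals* of length $h_0$. Consider their dyadic subintervals down to depth $\ell$, and ignore those that start at or after $\log a_*$. For such an interval $I$, let $\log a_I$ be its left endpoint and put $\lambda_I=1/(\ell^4|I|)\ge\sqrt\kappa$.

**The sampler.** Draw $z\sim\mathcal N(0,I_d)$ and process the root intervals in order. An interval $I$, with $a=a_I$, is processed as follows.

1. Draw independent standard Gaussian vectors $G_1,\dots,G_{\ell^2}$, and put $\sigma=e^{-\ell^2}$. Accept $I$ with probability
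$$\Big(1-\frac2{\lambda_I}\max_i\frac{|\hat\mu_a(z+\sigma G_i)-\hat\mu_a(z)|}\sigma\Big)_+ .$$
At depth $\ell$, always accept.
2. If $I$ is rejected, process its two halves in order.
3. If $I$ is accepted, put $h=\min(e^{|I|},a_*/a)-1$, $s_j=h\theta_j$ and $y_0=z$. Compute
$$y_i=z+h\sum_{j<i}c_{ij}\,\frac{\hat\mu_{(1+s_j)a}(y_j)}{1+s_j},\qquad 1\le i\le m, \tag{5}$$
and replace $z$ by $y_m$.

Stop at $a_*$, or once $\ell^{11}\sqrt\kappa/\varepsilon$ intervals have been visited. Return $\hat X=\delta z$.

The vectors $G_i$ only select the schedule. Given the schedule, the output is a deterministic function of the initial Gaussian.

### 4.4 Convergence rate

**Theorem 4.4.** *Under Assumptions 4.1 and 4.2,*
$$\mathrm{TV}\big(\mathrm{Law}(\hat X),\mathrm{Law}(X_{1-\delta})\big)\le\varepsilon/2+\ell^C\mathcal E,$$
*and the expected number of evaluations of $\hat v$ is at most $\ell^C\sqrt K\,(1+\mathcal E/\varepsilon)$. In particular, if $\mathcal E\le\varepsilon/(2\ell^C)$, the sampler has error at most $\varepsilon$ and uses $\tilde O(\sqrt K)$ evaluations in expectation.*

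The proof is in Appendix A.

**Comparison with the Euler guarantee.** The cost $\tilde O(k/\varepsilon)$ of [3] becomes $\tilde O(\sqrt k)$. The estimation error still enters linearly, with a polylogarithmic coefficient. The sampler evaluates $\hat v$ only and never computes its Jacobian.

**Role of the Jacobian error.** Theorem 1.2 of [8] concerns scores that have $L^2$ error $\epsilon_{\rm sc}\le\sqrt\eta/10$, with $\eta\le1$ and no control of derivatives. It states that guaranteeing Hellinger error $\epsilon_{\rm sc}/\sqrt\eta$ takes $\Omega(\eta d)$ expected queries in the worst case. So at inverse-polylogarithmic $L^2$ accuracy, even a small constant sampling error costs $\tilde\Omega(d)$ queries. Theorem 4.4 escapes this bound because $\mathcal E$ includes the Jacobian.

## 5 Conclusions

Accuracy of the velocity and its Jacobian is enough for a noise-free RF sampler to run in $\tilde O(\sqrt k)$ evaluations, with only polylogarithmic amplification of the estimation error.

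**Limitations.** The theorem concerns a high-order sampler and does not improve the rate of Euler's scheme itself. The sampler takes an upper bound on $K$ as input, as in [8], and accuracy is measured over continuous time. The powers of $\ell$ are large, and we make no claim about practical performance. The lower bound of [10] is stated for $L^p$-accurate scores, and we have not proved its analogue under Assumption 4.2.

## References

[1] X. Liu, C. Gong, Q. Liu. Flow straight and fast: learning to generate and transfer data with rectified flow. ICLR, 2023.

[2] Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, M. Le. Flow matching for generative modeling. ICLR, 2023.

[3] S. Roy, A. Rinaldo, P. Sarkar. Low-dimensional adaptation of rectified flow: a diffusion and stochastic localization perspective. arXiv:2601.15500.

[4] J. Liang, Z. Huang, Y. Chen. Low-dimensional adaptation of diffusion models: convergence in total variation. arXiv:2501.12982.

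[5] J. Tang, Y. Yan. Adaptivity and convergence of probability flow ODEs in diffusion generative models. arXiv:2501.18863.

[6] G. Li, Y. Zhou, Y. Wei, Y. Chen. Faster diffusion models via higher-order approximation. arXiv:2506.24042.

[7] F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.

[8] F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang, M. S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494.

[9] S. Wang, X. Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482.

[10] Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857.

[11] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. Geom. Funct. Anal. 23, 2013.

[12] R. Ramer. On nonlinear transformations of Gaussian measures. J. Funct. Anal. 15, 1974.

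[13] L. Ambrosio, E. Bruè, D. Trevisan. Lusin type approximation of Sobolev by Lipschitz functions, in Gaussian and RCD(K,∞) spaces. Adv. Math. 339, 2018.

[14] E. M. Stein. Topics in Harmonic Analysis Related to the Littlewood–Paley Theory. Princeton, 1970.

[15] F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. Probab. Theory Related Fields 109, 1997.

# Appendix

Appendix A proves Theorem 4.4. Appendix B proves the results of Section 3. Appendix C proves Lemma 4.3 and two auxiliary lemmas.

## A Proof of the Main Result

**Conventions.** A bound is *crude* if it has the form $e^{C\ell}$. The symbol $\nu$ denotes any quantity bounded by $e^{-c\ell^2}$, so it absorbs crude factors. The numbers $d,K,R,a_*,1/\varepsilon,\lambda_I$ and the number of intervals all have crude bounds. We choose universal constants in this order: $c_0$ small, $A$ large, $c_1$ small, $C_0$ large.

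Until Step 7, fix $U$ and an interval $I$. Write $a=a_I$, $\lambda=\lambda_I$ and $p=p_a$. Unlabelled posterior quantities are taken at $(a,z)$. Put
$$H=\frac{c_1}\lambda,\qquad r=\frac1{\ell^3\lambda},\qquad \mathcal S=\{|s|\le r,\ |\arg s|\le\pi/4\},\qquad V(s,y)=\frac{\mu_{(1+s)a}(y)}{1+s}.$$
Then $h\le r/2$, and the exact flow from $z$ solves $\dot\zeta=V(s,\zeta)$. The field $V$ is a ratio of entire functions, which defines it for complex $(s,y)$ wherever the denominator is nonzero.

### Step 1: Fields that keep the posterior stable

Define the open set
$$\mathcal B=\big\{z:\ \|\Sigma\|_F<\lambda,\ \ \langle e^{|\xi|^2/16}\rangle<e^{2\kappa},\ \ |z|<e^\ell\big\}.$$
By Lemma C.1 and Gaussian tails, $p(\{\|\Sigma\|_F<\lambda\}\setminus\mathcal B)\le\nu$. On $\mathcal B$ we have $T\le\langle|\xi|^4\rangle^{1/2}\lesssim\kappa\le\lambda^2$.

Call $z,z'$ *neighbors* if $(z-z')\cdot(\mu(z)-\mu(z'))\le c_0$. The left side is the symmetrized KL divergence between their posteriors.

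Let $b$ be a $\mathbb C^d$-valued field that is $C^1$ near a Borel set $\mathcal G\subseteq\mathcal B$. We call $b$ *tame* on $\mathcal G$, with constant $A$ unless stated otherwise, if on that set
$$|b|\le A\sqrt\lambda,\qquad \|\nabla b\|_F\le A\lambda,\qquad |b(z)-b(z')|\le A\lambda|z-z'|\ \text{ for neighbors}.$$
Let $\mathcal Db=\operatorname{div}b+b\cdot\nabla\log p$. A tame field is *admissible* if it also satisfies
$$\big\langle\exp(Hf+3H|\xi\cdot b|+H^2|\xi|^2)\big\rangle\le e^{2\ell^2},\qquad H|\mathcal Db|\le\ell^2 . \tag{6}$$
Both properties are preserved by convex combinations. By Jensen's inequality, (6) implies
$$\langle|f|\rangle=2\langle f_+\rangle\lesssim\ell^2\lambda. \tag{7}$$

**Lemma A.1.** *Let $b$ be tame on $\mathcal G$.*

*(a) Outside a set of $p$-measure $\nu$, (6) holds with the smaller right sides $e^{\ell^2+3}$ and $\ell^2/2$.*

*(b) If $b$ is real, $H|\mathcal Db|\le\ell^2$ and $0\le s\le r$, then $z\mapsto z+s(\mu+b)$ is injective on $\mathcal G$. It pushes $p|_{\mathcal G}$ to a measure bounded by $Cp_{(1+s)a}$.*

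*Proof.* Let $\beta$ be a real field with $\beta/6$ tame. For $0<\eta\le2H$, put $F(z)=z+\eta(\mu+\beta)$.

Suppose that $F(z)=F(z')$. Then $(z-z')+\eta(\mu-\mu')=-\eta(\beta-\beta')$. Squaring gives
$$(z-z')\cdot(\mu-\mu')\le72A^2\eta\lambda\le c_0 .$$
The points are therefore neighbors. Since $\mu$ is monotone, $|z-z'|\le\eta|\beta-\beta'|\le|z-z'|/2$. Thus $F$ is injective on $\mathcal G$.

We now use a Gaussian change of variables, as in Ramer's formula [12]. Since $\|\nabla F-I_d\|_F\le1/2$, we have $\log\det\nabla F\ge\eta(T+\operatorname{div}\beta)-1/4$. Also $F(z)-(1+\eta)ax=z-ax-\eta(\xi-\beta)$. Expanding the square gives
$$\frac{p_{(1+\eta)a}(F)\det\nabla F}{p}\ \ge\ e^{\eta\mathcal D\beta-1}\big\langle e^{\eta(f+\xi\cdot\beta)-\eta^2|\xi|^2}\big\rangle. \tag{8}$$
By Jensen's inequality the bracket is at least $e^{-\eta^2T}\ge e^{-1}$. Taking $\beta=b$ and $\eta=s$ proves (b).

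For (a), take $\eta=2H$ and $\beta\in\{\pm6\operatorname{Re}b,\pm6\operatorname{Im}b\}$. By injectivity, the left side of (8) has $p$-integral at most $1$ over $\mathcal G$. Markov's inequality shows that, outside measure $\nu$, all four brackets are at most $e^{\ell^2-\eta\mathcal D\beta}$.

The lower bound $e^{-1}$, used for both signs, now gives $\eta|\mathcal D\beta|\le\ell^2+1$. This proves the second inequality and bounds each bracket by $e^{2\ell^2+1}$. The first inequality follows by Cauchy–Schwarz, because $3|\xi\cdot b|\le\max_\beta\xi\cdot\beta$ and $\langle e^{6H^2|\xi|^2}\rangle\le e$. ∎

**Lemma A.2.** *Let $b$ be admissible on $\mathcal G$, let $s\in\mathcal S$, and put $y=z+s(\mu+b)$. The possibly complex posterior at $((1+s)a,y)$ is $\rho\,w_{a,z}$, where*
$$\rho=e^g/\langle e^g\rangle,\qquad g=sf-s^2|\xi|^2/2+s(1+s)\,\xi\cdot b. \tag{9}$$

*(a) We have $\langle|\rho-1|\rangle\lesssim1/\ell$ and $\langle|\rho|^2\mathbf 1\{|\rho|>3\}\rangle\le\nu$.*

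*(b) We have $\|\nabla_yV(s,y)\|_F\le30\lambda$. If $s$ and $b$ are real, then $0\preceq\nabla_yV(s,y)\preceq4\Sigma+\nu I_d$.*

*(c) The field $b^+=V(s,y)-\mu$ is tame with constant $A/4$, and $|b^+|\le4\|\Sigma\|^{1/2}$. Neighbors satisfy $|y-y'|\le2|z-z'|$.*

*Proof.* Formula (9) follows by expanding the square in the Gaussian likelihood.

(a) In $\mathcal S$ we have $|s|\le\sqrt2\operatorname{Re}s$. Therefore
$$\operatorname{Re}g\le(\operatorname{Re}s)\,(f+3|\xi\cdot b|+H|\xi|^2).$$
With $q=H/r=c_1\ell^3$, (6) gives $\langle|e^g|^q\rangle\le e^{2\ell^2}$. Hence $\langle|e^g|^2\mathbf 1\{|e^g|>2\}\rangle\le\nu$. By (7),
$$\langle|g|\rangle\lesssim r(\ell^2\lambda+rT+\lambda)\lesssim1/\ell.$$
Where $|e^g|\le2$, we have $|e^g-1|\le2|g|$. So $\langle|e^g-1|\rangle\lesssim1/\ell$, and (a) follows.

(b) We have
$$b^+=\langle\rho\xi\rangle,\qquad \nabla_yV=(1+s)\big(\langle\rho\xi\xi^\top\rangle-b^+b^{+\top}\big).$$
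Part (a) gives $|b^+|\le4\|\Sigma\|^{1/2}$. With a second independent posterior draw, it also gives
$$\|\langle\rho\xi\xi^\top\rangle\|_F^2\le\langle|\rho\rho'|(\xi\cdot\xi')^2\rangle\le9\|\Sigma\|_F^2+\nu.$$
In the real case, $\langle\rho\xi\xi^\top\rangle\preceq3\Sigma+\nu I_d$. This proves (b).

(c) Since $\|\nabla y-I_d\|_F\lesssim1/\ell$, part (b) gives $\|\nabla b^+\|_F\le61\lambda$.

Let $z,z'$ be neighbors, and let primes now refer to $z'$. By Pinsker's inequality their posteriors are within $\sqrt{c_0}$ in total variation. Thus $|\mu-\mu'|\le3\sqrt\lambda$ by (4). At the point $(1-\theta)y+\theta y'$, with $0\le\theta\le1$, the posterior has a $\pi$-density proportional to
$$\omega_\theta=\exp\big((1-\theta)(\imath+g)+\theta(\imath'+g')\big),\qquad |\omega_\theta|\le|e^g|e^{\imath}+|e^{g'}|e^{\imath'}.$$
For small $c_0$ and large $\ell$, the set where $|g|,|g'|,|\imath-\imath'|\le0.01$ has mass at least $0.99$ under both real posteriors. Together with the tail bound in (a), this gives $|\int\omega_\theta\,d\pi|\ge1/2$. The bound on $|\omega_\theta|$ also gives $\int|\omega_\theta||u\cdot\xi|^2d\pi\le C\lambda$ for unit vectors $u$.

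It follows that $\|\nabla_yV\|\le C\lambda$ along the segment, with $C$ independent of $A$. So $|V(s,y)-V(s,y')|\le C\lambda|y-y'|$. The case $s=0$ gives $|\mu-\mu'|\le C\lambda|z-z'|$, and hence $|y-y'|\le2|z-z'|$. Taking $A$ large proves (c). ∎

### Step 2: Analytic continuation of the exact flow

**Lemma A.3.** *There is a set $\mathcal G_I^0\subseteq\mathcal B$ with $p(\mathcal B\setminus\mathcal G^0_I)\le\nu$ on which $\zeta(s)=z+s(\mu+b_s)$, with $b_s$ admissible for every $s\in[0,r]$. On this set, $\dot\zeta$ and $\nabla_z\dot\zeta$ extend continuously to $\mathcal S$, holomorphically inside, with crude bounds.*

*Proof.* Use the Picard iteration
$$b_s^0=0,\qquad b_s^{n+1}=\int_0^1(b^n_{\theta s})^+\,d\theta,$$
where $+$ is the operation of Lemma A.2 at time $\theta s$. If $b^n_s$ is admissible for all $s\in\mathcal S$, then $b_s^{n+1}$ is tame and holomorphic in $s$.

The $s$-derivatives of $b_s^{n+1}$ and $\nabla b_s^{n+1}$ have crude bounds, uniformly in $n$. Indeed, $\partial_s(sb_s^n)$ is tame. The derivatives of $V$ of order at most two have crude bounds because $\pi$ has bounded support and $\langle|\rho|\rangle\le2$.

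For each of the first $\ell^2$ iterates, apply Lemma A.1(a) on a net of $\mathcal S$ with mesh $e^{-C\ell}$. This removes measure $\nu$ in total. For large $C$, it establishes (6) on all of $\mathcal S$, with right sides $e^{\ell^2+4}$ and $2\ell^2/3$.

Lemma A.2(b) holds along the segments between consecutive admissible iterates. Hence $\sup_s|b_s^{n+1}-b_s^n|\le4^{-n}e^{C\ell}$. Differentiating the iteration in $z$ then gives $\sup_s\|\nabla b_s^{n+1}-\nabla b_s^n\|_F\le2^{-n}e^{C\ell}$.

After $\ell^2$ iterations, all further changes total $\nu$. By induction, the later iterates are admissible without any further removal. The iterates and their Jacobians converge uniformly on $\mathcal S$. For real $s$, the limits solve the flow equation and its variational equation. ∎

Write $\zeta_j=\zeta(s_j)$ and $V_j=V(s_j,\cdot)$. Lemma 4.3 now gives, on $\mathcal G_I^0$,
$$\zeta_i=z+h\sum_{j<i}c_{ij}V_j(\zeta_j)+d_i,\qquad |d_i|+\|\nabla d_i\|_F\le\nu. \tag{10}$$

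### Step 3: Regularity of the learned stages

Let $\mathcal M_a$ be the majorant of Lemma C.2. Let $E_j$ and $\mathcal M_j$ refer to the time $(1+s_j)a$, and set
$$e_I=\sum_{j<m}\|E_j\|_{(1+s_j)a}.$$
By (5), $y_i=z+s_i(\mu+b_i)$, where $b_0=0$ and
$$b_i=\theta_i^{-1}\sum_{j<i}c_{ij}\Big(b_j^++\frac{E_j(y_j)}{1+s_j}\Big).$$

Suppose that $b_0,\dots,b_j$ are admissible. Remove the points where $\mathcal M_j(y_j)>\sqrt\lambda$. By Lemmas A.1(b) and C.2, their measure is at most $C\|E_j\|^2_{(1+s_j)a}/\lambda$.

For neighbors $z,z'$, the posteriors at $y_j(z)$ and $y_j(z')$ are within $\sqrt{c_0}+O(1/\ell)\le1/2$ in total variation. Lemma C.2 therefore makes $E_j(y_j)$ tame with constant $4$. Since $\sum_j|c_{ij}|\le2\theta_i$, the field $b_{j+1}$ is tame. Removing a further measure $\nu$ makes it admissible.

We obtain a set $\mathcal G\subseteq\mathcal G_I^0$ on which all the $b_i$ are admissible, with
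$$p(\{\|\Sigma\|_F<\lambda\}\setminus\mathcal G)\lesssim e_I^2/\lambda+\nu. \tag{11}$$
By convexity, Lemmas A.1(b) and A.2 apply to $(1-\theta)\zeta_j+\theta y_j$ for every $\theta\in[0,1]$.

Next let $\mathcal O=\{z\in\mathcal B:\langle|f|\rangle<1/r\}$, which contains $\mathcal G_I^0$ by (7). For $a'=(1+s)a$ with $0\le s\le h$, define on $\mathcal O$
$$\mathcal Y_{I,a'}(z)=|\Sigma^{1/2}E_{a'}(z+s\mu)|+\mathcal M_{a'}(z+s\mu).$$
Apply Proposition 3.2 with $\Lambda=1/r$ and a crude $B$, and Lemma A.1(b) with $b=0$. They give
$$\|\mathcal Y_{I,a'}\|_{L^2(p|_{\mathcal O})}\lesssim\ell\,\|E_{a'}\|_{a'}. \tag{12}$$
Suppose that $z\in\mathcal G_I^0$, that $|y-z-s\mu|\le\lambda^{-1/2}$, and that $\mathrm{TV}(w_{a',y},w_{a,z})\le1/4$. Then Lemmas A.2(a) and C.2 give
$$|\Sigma^{1/2}E_{a'}(y)|\le\mathcal Y_{I,a'}(z)+\mathcal M_{a'}(y). \tag{13}$$
In particular, (13) applies to every stage $y_j$. Set
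$$Y=\nu+\sum_{j<m}\big(\mathcal M_j(y_j)+\mathcal Y_{I,(1+s_j)a}(z)\big),\qquad\text{so that}\quad \|Y\|_{L^2(p|_{\mathcal G})}\lesssim\ell e_I+\nu .$$
The constant $\nu$ in $Y$ is chosen large enough to absorb the terms $\nu$ of the next step.

### Step 4: Likelihood ratio of an accepted step

Work on $\mathcal G$ and put $\Delta_i=y_i-\zeta_i$. By (5) and (10),
$$\Delta_i=h\sum_{j<i}c_{ij}\Big[V_j(y_j)-V_j(\zeta_j)+\frac{E_j(y_j)}{1+s_j}\Big]-d_i. \tag{14}$$
On the segment $[\zeta_j,y_j]$, Lemma A.2(b) gives $|\nabla V_j\,\Delta_j|\lesssim\sqrt\lambda\,|\Sigma^{1/2}\Delta_j|+\nu$. Multiply (14) by $\Sigma^{1/2}$, maximize over $i$, and use (13) and $h\lambda\ll1$. Substituting the resulting bound back into (14), we obtain
$$|\Delta_i|+|\Sigma^{1/2}\Delta_i|\lesssim\frac Y\lambda,\qquad \Big|\Delta_i-h\sum_{j<i}\frac{c_{ij}E_j(y_j)}{1+s_j}\Big|\lesssim\frac Y{\lambda^{3/2}}. \tag{15}$$

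Put
$$\Gamma=(\kappa+\Omega^2+\langle f^2\rangle)^{1/2},\qquad W=\Big(1+\frac{\Gamma+Y}\lambda\Big)Y.$$
Take a point $y=z+s\mu+u$ of $[\zeta_j,y_j]$, with $s=s_j$. Tildes denote posterior quantities at this point.

By Lemma A.2(c) along the exact flow and by (15), we have $|u|\le1$ and $|\Sigma^{1/2}u|\lesssim(\Gamma+Y)/\lambda$. Hence (9) gives
$$\langle g^2\rangle^{1/2}+\langle(\rho-1)^2\rangle^{1/2}\lesssim(\Gamma+Y)/\lambda.$$
Moreover $\tilde\xi=(1+s)(\xi-b^+)$, and (3) gives
$$\tilde f=f+g-(s+s^2/2)|\xi|^2+(1+s)^2\,\xi\cdot b^++\text{constant}.$$
Lemma A.2(a) therefore yields $\tilde\Omega\lesssim\Gamma$ and $\langle\rho\tilde f^2\rangle^{1/2}\lesssim\Gamma+Y$.

Let $N_j(y)=-\nabla\log p_{(1+s)a}(y)=z-\mu+u-(1+s)b^+$. We draw three conclusions.

1. By (2), $\|\partial_{\Delta_j}\nabla V_j(y)\|_F\lesssim W$.
2. By (3),
$$\big|\partial_{\Delta_j}\operatorname{div}V_j(y)-N_j(y)\cdot\nabla V_j(y)\Delta_j\big|=\frac{|\langle\rho\tilde f\,\tilde\xi\cdot\Delta_j\rangle|}{1+s}\lesssim W.$$
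3. If $|q|+|\Sigma^{1/2}q|\lesssim Y$, then $|(N_j(y)-z+\mu)\cdot q|\lesssim W$. This holds because $b^+\cdot q=\langle(\rho-1)\,\xi\cdot q\rangle$.

Differentiating (14) gives
$$\nabla\Delta_i=h\sum_{j<i}c_{ij}\Big[\big(\nabla V_j(y_j)-\nabla V_j(\zeta_j)\big)\nabla\zeta_j+\nabla V_j(y_j)\nabla\Delta_j+\frac{\nabla E_j(y_j)\nabla y_j}{1+s_j}\Big]-\nabla d_i .$$
Conclusion 1 and $h\lambda\ll1$ imply $\|\nabla\Delta_i\|_F\lesssim W/\lambda$.

Now take the trace for $i=m$. At a cost $O(W/\lambda)$ we may drop the middle term and replace $\nabla\zeta_j$ and $\nabla y_j$ by $I_d$, since both are within $O(1/\ell)$ of $I_d$ in Frobenius norm.

Subtract the dot product of (14) with $N_m(\zeta_m)$, writing the differences of $V_j$ as integrals along $[\zeta_j,y_j]$. Conclusion 3 applies to $q=\nabla V_j\Delta_j$ and to $q=E_j(y_j)$. It lets us replace $N_m(\zeta_m)$ in each term by $N_j$ at the point where that term is evaluated. Conclusion 2 then bounds the terms in $V_j$. The terms in $E_j$ are bounded by $|\operatorname{div}E_j-N_j\cdot E_j|\le\mathcal M_j$. Thus
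$$|\operatorname{Tr}\nabla\Delta_m-N_m(\zeta_m)\cdot\Delta_m|\lesssim W/\lambda.$$

The exact flow satisfies $p_{(1+h)a}(\zeta_m)\det\nabla\zeta_m=p(z)$. We also have $\nabla^2\log p_{(1+h)a}\succeq-I_d$, $|\Delta_m|\le1$, and
$$\log\det\nabla y_m-\log\det\nabla\zeta_m\ge\operatorname{Tr}\nabla\Delta_m-\|\nabla\Delta_m\|_F.$$
Consequently
$$\mathcal L(z):=\frac{p_{(1+h)a}(y_m)\det\nabla y_m}{p(z)}\ge e^{-CW/\lambda}. \tag{16}$$

### Step 5: The acceptance test

Let $\hat\chi_I(z)$ be the probability that the sampler accepts $I$ in state $z$. Define its ideal version by
$$\chi_I(z)=\Big(\mathbb E\big(1-\tfrac2\lambda\max_i|\Sigma G_i|\big)_+-(13/16)^{\ell^2}\Big)_+ .$$
At depth $\ell$ put $\chi_I=1$. At that depth $\|\Sigma\|_F<\lambda$ holds everywhere.

The Paley–Zygmund inequality gives $\mathbb P(|\Sigma G_i|\ge\|\Sigma\|_F/2)\ge3/16$. Thus $\chi_I=0$ when $\|\Sigma\|_F\ge\lambda$. Since $\mathbb E\max_i|MG_i|\le\ell\|M\|_F$ for every matrix $M$, the function $\chi_I$ is $2\ell/\lambda$-Lipschitz in $\Sigma$, and
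$$1-\chi_I\le2\ell\|\Sigma\|_F/\lambda+\nu. \tag{17}$$

Outside probability $\nu$, we have $|z|,|G_i|\le e^\ell$. On this event $p(z)\le2p(z+\theta\sigma G_i)$ for $\theta\in[0,1]$, and the difference quotient of $\hat\mu_a$ differs from $\Sigma G_i$ by at most
$$\nu+\int_0^1|\nabla E_a(z+\theta\sigma G_i)G_i|\,d\theta.$$
Translating the variable $z$ gives
$$\int|\hat\chi_I-\chi_I|\,p\lesssim\ell^2e_I/\lambda+\nu. \tag{18}$$

### Step 6: Errors that cross a change of step size

Regard each $\chi_J$ as a function of an exact trajectory, evaluated at its position at time $a_J$. It can then be evaluated at a state at any time. Define
$$\alpha_I^0=\prod_{J\supsetneq I}(1-\chi_J),\qquad \alpha_I=\alpha_I^0\chi_I,\qquad \gamma_J=\|\Gamma\|_{L^2(p_{a_J})}.$$
Here $\alpha_I^0$ and $\alpha_I$ are the probabilities that an ideal sampler visits $I$ and that it takes $I$ as a step. We claim that, at time $(1+h)a$,
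$$\int_{\mathcal G}|\alpha_I(y_m)-\alpha_I(\zeta_m)|\,p\ \lesssim\ \frac{\ell^2e_I}\lambda\sum_{J\supseteq I}\frac{\gamma_J}{\lambda_J}+\nu. \tag{19}$$

Fix $J\supseteq I$. Let $z_\theta'$ be the position at time $a_J$ of the exact trajectory through $\zeta_m+\theta\Delta_m$. Let $\Sigma'$ and $\Omega'$ be taken at $(a_J,z'_\theta)$. By Lemma A.1(b), the image of $p|_{\mathcal G}$ under $z\mapsto z_\theta'$ is at most $Cp_{a_J}$. By (2), for almost every $\theta$,
$$|\partial_\theta\chi_J(z'_\theta)|\le\frac{2\ell}{\lambda_J}\,\Omega'\,|\Sigma'^{1/2}\partial_\theta z'_\theta|\ \mathbf 1\{\|\Sigma'\|_F<\lambda_J\}. \tag{20}$$
Since $|\partial_\theta z_\theta'|\le|\Delta_m|$, the right side has a crude bound. Points with $z_\theta'\notin\mathcal G_J^0$ therefore contribute only $\nu$.

Suppose that $z_\theta'\in\mathcal G^0_J$. Lemma A.2(b) for $J$ and Gronwall's inequality give
$$|\Sigma'^{1/2}\partial_\theta z'_\theta|\le2|\Sigma'^{1/2}\Delta_m|+\nu.$$
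We check that (13) applies for the interval $J$, the base point $z'_\theta$ and the point $y_j$.

- The stage $y_j$ is within $2Ar\sqrt\lambda$ of $\zeta_j$. By backward contraction, $\zeta_j$ is within $2Ar\sqrt\lambda$ of the trajectory from $z'_\theta$. That trajectory is within $A\ell^{-3}\lambda_J^{-1/2}$ of its Euler approximation. As $\lambda_J\le\lambda$, the total is at most $\lambda_J^{-1/2}$.
- The posteriors at $z'_\theta$, at $\zeta_m+\theta\Delta_m$, at $z$ and at $y_j$ are successively within $O(1/\ell)$, by Lemma A.2(a).

Combining (13) with the second bound in (15) yields
$$|\Sigma'^{1/2}\Delta_m|\lesssim\lambda^{-1}\Big(Y+\sum_{j<m}\mathcal Y_{J,(1+s_j)a}(z'_\theta)\Big).$$
Insert this in (20), and use Cauchy–Schwarz and (12). Integrating over $\theta$ and summing over $J$ proves (19).

### Step 7: Summation and cost

Let $\mathsf d_I$ be the sum of $\int|\hat\chi_I-\chi_I|p$ and the mass of
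$$\big((y_m)_\#(\alpha_Ip)-\alpha_Ip_{(1+h)a}\big)_+ .$$
Since $y_m$ is injective on $\mathcal G$, this mass is at most
$$\int_{\mathcal G^c}\alpha_I\,p+\int_{\mathcal G}\big[(1-\mathcal L)_++|\alpha_I(y_m)-\alpha_I(\zeta_m)|\big]\,p .$$
Equations (11), (16), (18) and (19), together with $\lambda_J,\gamma_J\ge\sqrt\kappa$, give
$$\mathsf d_I\lesssim\frac{\ell^2}{\lambda_I}\Big(e_I^2+e_I\sum_{J\supseteq I}\frac{\gamma_J}{\sqrt\kappa}\Big)+\nu. \tag{21}$$

**Averaging over the offset.** Fix a depth and a node index $j<m$. Averaged over $U$, the nodes of untruncated intervals have intensity at most $1/|I|$ on the $\log a$ axis.

At most one interval of this depth is truncated at $\log a_*$, and its remaining length $x$ is uniform on $[0,|I|]$. Its node lies at distance $x-\log(1+\theta_j(e^x-1))$ from the end. The derivative of this distance in $x$ is at least $(1-\theta_j)/2\gtrsim\ell^{-4}$, so its intensity is $O(\ell^4/|I|)$.

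Lemma C.1 gives $\mathbb E_{p_a}T\le32K$. With Lemma 3.1 we conclude that
$$\sum_I\frac1{\lambda_I}\lesssim\ell^6,\qquad \mathbb E\sum_I\frac{\gamma_I^2}{\lambda_I}\lesssim\ell^{12}\kappa,\qquad \mathbb E\sum_I\frac{e_I^2}{\lambda_I}\le\ell^C\mathcal E^2. \tag{22}$$
Also $\sum_{I\subseteq J}1/\lambda_I\le(\ell+1)/\lambda_J$. Cauchy–Schwarz in (21) now gives
$$\mathbb E\sum_I\mathsf d_I\le\ell^C(\mathcal E+\mathcal E^2)+\nu .$$

**Coupling.** For the moment, ignore the limit on the number of visits. We mark some runs as failed, so that the surviving law on entering any interval $I$ is at most $\alpha_I^0p_{a_I}$.

At the start, achieving this costs $\mathrm{TV}(\phi,p_{e^{U-\ell}})\le e^{1-\ell}R\le\varepsilon/8$. At $I$, couple the actual and ideal decisions, and mark the run if they differ. After an acceptance, thin the output until its law is at most $\alpha_Ip_{(1+h)a}$. These two operations remove mass at most $\mathsf d_I$.

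After a rejection, the surviving law is at most $\alpha_I^0(1-\chi_I)p_{a_I}$, as the left half requires. By induction on the depth, this part leaves $I$ with law at most $\alpha^0_I(1-\chi_I)p_{(1+h)a}$. The accepted and rejected parts sum to at most $\alpha_I^0p_{(1+h)a}$, which closes the induction.

The final surviving law is thus at most $p_{a_*}$, and the failure probability is at most $\varepsilon/8+\mathbb E\sum_I\mathsf d_I$.

**Cost.** There are $O(\ell^5\sqrt\kappa)$ root intervals, and each rejection creates at most two visits. By (17) and (22), the expected number of visits before failure is $O(\ell^{10}\sqrt\kappa)$. A surviving run therefore reaches the limit with probability $O(\varepsilon/\ell)$.

For $\mathcal E\le1$, this proves the total variation bound. Failed runs make at most $\ell^{11}\sqrt\kappa/\varepsilon+1$ visits, and each visit uses $O(\ell^6)$ evaluations. This proves the cost bound. For $\mathcal E>1$, the first bound is trivial and the second follows from the limit on visits. ∎

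## B Proofs of the Results of Section 3

### B.1 Proof of Lemma 3.1

Given $z\sim p_a$, observe in addition $saX_1+B_s$ for $0\le s\le1$, where $B$ is an independent Brownian motion. Let $\sigma_j=2^{j-\ell}$ for $1\le j\le\ell$, and let $\sigma_0=\sigma_1$. For $1\le j\le\ell$, let $M_j$ be the conditional mean of $aX_1$ at time $\sigma_j$. Put $M_0=\mu$ and $M_{\ell+1}=aX_1$. Then
$$\xi=\sum_{j=0}^\ell D_j,\qquad D_j=M_{j+1}-M_j .$$

For a fixed vector $u$ and $j\ge1$, the variable $u\cdot(aX_1-M_j)$ equals $-u\cdot B_{\sigma_j}/\sigma_j$ minus its conditional mean. By conditional Jensen, $u\cdot D_j$ is sub-Gaussian given $z$, with scale $C|u|/\sqrt{\sigma_j}$. The same holds for $j=0$, because $|D_0|\le2aR\le\sigma_0^{-1/2}$.

Let primes denote a copy that is independent given $z$. Apply the sub-Gaussian bound to each copy while conditioning on the other. Outside conditional probability $e^{-\ell^2}$,
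$$|D_i\cdot D_j'|\le C\ell\min\big(|D_j'|/\sqrt{\sigma_i},\ |D_i|/\sqrt{\sigma_j}\big).$$
Use each of the two bounds twice. With $q_j=\mathbb E[|D_j|^2\mid z]/\sigma_j$, this gives
$$\mathbb E[(D_i\cdot D_j')^4\mid z]\le C\ell^4q_iq_j+2^{4\ell}e^{-\ell^2}.$$
The operator norm of $\langle\xi^{\otimes2}\otimes\xi^{\otimes2}\rangle$ is at most its Hilbert–Schmidt norm. Minkowski's and Hölder's inequalities therefore give
$$\Omega^2\le\langle(\xi\cdot\xi')^4\rangle^{1/2}\lesssim1+\ell^5\sum_jq_j .$$

Let $\mathsf t(a)=\mathbb E_{p_a}T$. The function $\mathsf t(a)/a^2$ is the minimum mean squared error for $X_1$, so it is nonincreasing. Precisions of independent Gaussian observations add. For $j<\ell$ and $\vartheta=\sqrt{1+2\sigma_j}$, it follows that
$$\mathbb E|D_j|^2\le\mathsf t(a)-\vartheta^{-2}\,\mathsf t(\vartheta a).$$
Integrate against $da/a$ and change variables in the second term. The result is at most $\bar T\log\vartheta+2\ell\bar T(1-\vartheta^{-2})\lesssim\sigma_j\ell\bar T$. Also $\mathbb Eq_\ell\le\bar T$. Summing over $j$ proves the bound for $\Omega^2$.

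Finally, $f=(z-ax)\cdot\xi-\operatorname{div}_z\xi$. Gaussian integration by parts at fixed $x$ gives $\mathbb E\langle f^2\rangle=\mathbb E[T+\|\Sigma\|_F^2]$, and (2) finishes the proof. ∎

### B.2 Proof of Proposition 3.2

For a smooth convex $\Psi$ and $\varrho=\phi e^\Psi$, two integrations by parts give the Bochner identity
$$\int\big[(\operatorname{div}E+E\cdot\nabla\log\varrho)^2+E^\top\nabla^2\Psi E\big]\varrho=\int\big[|E|^2+\operatorname{Tr}((\nabla E)^2)\big]\varrho \tag{23}$$
for smooth compactly supported $E$. By approximation, the left side is at most $\int(|E|^2+\|\nabla E\|_F^2)\varrho$ for every $C^1$ field.

If $\Psi$ is only convex and Lipschitz, mollification and Fatou's lemma give the same bound for the Hessian term over any open set where $\Psi$ is smooth. We apply this to a family of weights whose sum is controlled by $p_{a'}$, where $a'=(1+s)a$.

**Step 1: Convex weights.** The map $z\mapsto y_z=z+s\mu(z)$ is a diffeomorphism. Consider the rescaled Moreau envelope
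$$\Psi(y)=(1+s)\min_z\big\{\psi_a(z)+|y-z|^2/(2s)\big\},$$
with $\Psi=\psi_a$ if $s=0$. It is smooth and convex. At $y_z$ its gradient is $(1+s)\mu$ and its Hessian is $(1+s)\Sigma(I_d+s\Sigma)^{-1}$. For $z\in\mathcal O$, this Hessian is at least $\Sigma/2$.

Substituting $\psi_a(z)=\mu\cdot z-(|\mu|^2+T)/2-\langle\imath\rangle$ shows that the tangent plane of $\Psi$ at $y_z$ is
$$L_z(y)=\psi_{a'}(y)-\mathrm{KL}(w_{a,z}\|w_{a',y})-s\Pi(z)+s^2T(z)/2. \tag{24}$$
Cover $\mathcal O$ by the open sets $\mathcal O_n=\{z\in\mathcal O:|\Pi/\Lambda-n|<1\}$, $n\in\mathbb Z$. At most $2B+3$ of them are nonempty. For these, put
$$\Psi_n=s\Lambda n+\sup_{z\in\mathcal O_n}L_z,\qquad \varrho_n=\phi e^{\Psi_n}.$$
Each $\Psi_n$ is convex and Lipschitz, and it equals $\Psi+s\Lambda n$ on the image of $\mathcal O_n$. By (24),
$$\varrho_n(y)\le e^2\,p_{a'}(y)\sup_{z\in\mathcal O_n}e^{-\mathrm{KL}(w_{a,z}\|w_{a',y})}. \tag{25}$$
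Expanding the Gaussian likelihood gives
$$p_{a'}(y_z)\,e^{-\mathrm{KL}(w_{a,z}\|w_{a',y_z})}=p_a(z)\,e^{-sT-s^2T/2}.$$
Since $\log\det(I_d+s\Sigma)\ge sT-1/2$ on $\mathcal O$, we get $\varrho_n(y_z)\det(I_d+s\Sigma)\gtrsim p_a(z)$ on $\mathcal O_n$.

Apply (23) to each $\varrho_n$ and change variables. The integral in the proposition is at most
$$C\int\big(|E|^2+\|\nabla E\|_F^2\big)\sum_n\varrho_n .$$
It remains to prove that $\sum_n\varrho_n\lesssim\log(2+B)\,p_{a'}$.

**Step 2: Distant values of $\Pi$ force small overlap.** Let $z,z'\in\mathcal O$, and let $\omega=w_{a,z}\wedge w_{a,z'}$ have mass $o$. By (3), for every $x$,
$$\Pi-\Pi'=(\imath-\imath')-(|\xi|^2-|\xi'|^2)/2-f+f'.$$
Integrate this against $\omega$. We have $\int|\imath-\imath'|\,d\omega\le\int|e^\imath-e^{\imath'}|\,d\pi\le2$. In the notation of (4),
$$\Big|\int(|\xi|^2-|\xi'|^2)\,d\omega\Big|=o\,\big||\bar x-\mu|^2-|\bar x-\mu'|^2\big|\le\Lambda.$$
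The terms $f$ and $f'$ contribute at most $2\Lambda$. Therefore
$$o\,|\Pi-\Pi'|\le5\Lambda. \tag{26}$$

**Step 3: Summing the weights.** Fix $y$, and choose any points $z_n\in\mathcal O_n$. Put
$$w_n=w_{a,z_n},\qquad \beta_n=e^{-\mathrm{KL}(w_n\|w_{a',y})},\qquad \bar\beta=\sum_n\beta_n.$$
By (26), the masses $o_{nn'}$ of $w_n\wedge w_{n'}$ satisfy $\sum_{n'}o_{nn'}\lesssim\log(2+B)$ for every $n$.

Draw an index $\mathsf n$ with probabilities $\beta_n/\bar\beta$, and then draw $x\sim w_{\mathsf n}$. Writing $\mathrm{Ent}$ for Shannon entropy, the mutual information satisfies
$$I(\mathsf n;x)\le\mathbb E\,\mathrm{KL}(w_{\mathsf n}\|w_{a',y})=\mathrm{Ent}(\mathsf n)-\log\bar\beta .$$
Hence $\log\bar\beta\le\mathrm{Ent}(\mathsf n\mid x)$.

Order the indices by decreasing conditional probability given $x$, and let $\mathsf r$ be the rank of $\mathsf n$. The geometric law maximizes entropy at a given mean, so
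$$\mathrm{Ent}(\mathsf n\mid x)\le\mathrm{Ent}(\mathsf r)\le\log(e\,\mathbb E\mathsf r).$$
Finally,
$$\mathbb E\mathsf r\le\frac1{\bar\beta}\sum_{n,n'}(\beta_nw_n\wedge\beta_{n'}w_{n'})(\mathbb R^d)\le\frac1{\bar\beta}\sum_{n,n'}(\beta_n+\beta_{n'})\,o_{nn'}\lesssim\log(2+B).$$
Thus $\bar\beta\lesssim\log(2+B)$. Taking the supremum over the points $z_n$ and using (25) completes the proof. ∎

## C Auxiliary Results

### C.1 Posterior tails

**Lemma C.1.** *Under Assumption 4.1, $\mathbb E_{p_a}\langle e^{|\xi|^2/16}\rangle\le e^{2K}$ for $a\le a_*$.*

*Proof.* Make the cover a partition. For a cell of mass $\pi_j>0$ and conditional mean $x_j$, Jensen's inequality gives $p_a(z)\ge\pi_je^{-K/2}\phi(z-ax_j)$. For $x$ in that cell,
$$\int\frac{\phi(z-ax)^2}{\phi(z-ax_j)}\,dz=e^{a^2|x-x_j|^2}\le e^K.$$
Summing over the cells gives $\mathbb E\langle e^\imath\rangle\le e^{5K/2}$.

For two independent posterior draws $x,x'$, a Gaussian integral gives
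$$\mathbb E\big\langle\exp\big(a^2|x-x'|^2/8-(\imath(x)+\imath(x'))/2\big)\big\rangle=1 .$$
By Cauchy–Schwarz, $\mathbb E\langle e^{a^2|x-x'|^2/16}\rangle\le e^{5K/4}$. Jensen's inequality in $x'$ proves the lemma. ∎

### C.2 A majorant for the estimation error

**Lemma C.2.** *There is a function $\mathcal M_a$ with $\|\mathcal M_a\|_{L^2(p_a)}\lesssim\|E_a\|_a$ such that*
$$\mathcal M_a\ge|E_a|+\|\nabla E_a\|_F+|\operatorname{div}E_a+E_a\cdot\nabla\log p_a|$$
*and, whenever $\mathrm{TV}(w_{a,y},w_{a,y'})\le1/2$,*
$$|E_a(y)-E_a(y')|\le|y-y'|\,\big(\mathcal M_a(y)+\mathcal M_a(y')\big).$$

*Proof.* We first treat one Gaussian, by the argument of Ambrosio, Bruè and Trevisan [13]. Write $E=E_a$, and let $P_t$ be the Ornstein–Uhlenbeck semigroup of $\mathcal N(ax,I_d)$. With $t_j=4^{-j}$ for $j\ge0$, define
$$g_x=|E|+\Big(\sum_jt_j^{-1}|E-P_{t_j}E|^2\Big)^{1/2}+\sup_j\big(P_{t_j}\|\nabla E\|_F^{3/2}\big)^{2/3}.$$
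The $L^2$ norm of $g_x$ under this Gaussian is at most $C$ times the corresponding Sobolev norm of $E$. For the second term, use the Hermite expansion and $\sum_j(1-e^{-nt_j})^2/t_j\lesssim n$. For the third, use Stein's maximal theorem [14]: the maximal operator of a symmetric Markov semigroup is bounded on $L^{4/3}$ by a universal constant.

Suppose that $0<|y-y'|\le1$, and choose $t=t_j\in[|y-y'|^2,4|y-y'|^2]$. Wang's Harnack inequality [15] states that, for $F\ge0$,
$$(P_tF(u))^{3/2}\le P_t(F^{3/2})(y)\,e^{3|u-y|^2/(4t)}.$$
Since $\|\nabla P_tE\|_F\le P_t\|\nabla E\|_F$, it gives $\|\nabla P_tE\|_F\lesssim g_x(y)$ on the segment $[y,y']$. Comparing $E$ with $P_tE$ at both endpoints yields
$$|E(y)-E(y')|\lesssim|y-y'|\,(g_x(y)+g_x(y')).$$
For $|y-y'|>1$ this inequality is immediate.

Now let $\bar g(y)^2=\int g_x(y)^2\,w_{a,y}(dx)$. Then $\|\bar g\|_{L^2(p_a)}\lesssim\|E\|_a$. The set $\{x:g_x(y)\le3\bar g(y)\}$ has $w_{a,y}$-mass at least $8/9$. If the two posteriors are within $1/2$ in total variation, this set meets the corresponding set for $y'$ in positive mass. The two-point inequality therefore holds with $C\bar g$.

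Let $\mathcal M_a$ be the sum of $C\bar g$ and the three terms in the statement. The divergence term has the required norm by (23) with $\Psi=\psi_a$. ∎

### C.3 Proof of Lemma 4.3

We construct a quadrature rule for each increment $[\theta_{i-1},\theta_i]$ and add these rules.

If $0.9\theta_i<\theta_1$, use the left-endpoint rule. These increments have total length at most $2\theta_1\le2e^{-\ell^2}$.

Otherwise let $J=[0.9\theta_i,\theta_i]$. Every point of $J$ is within $\theta_i/(40\ell^4)$ of a node $\theta_j\in J$ with $j<i$. For a polynomial $q$ of degree at most $\ell^2$, the Markov brothers' inequality gives $\sup_J|q'|\le(20\ell^4/\theta_i)\sup_J|q|$. Hence $\sup_J|q|\le2\max_j|q(\theta_j)|$, the maximum being over those nodes.

By duality, there are weights on these nodes, of total absolute value at most $2(\theta_i-\theta_{i-1})$, that integrate all such polynomials exactly over $[\theta_{i-1},\theta_i]$. They can be found by linear programming and depend only on $\ell$.

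The disc of radius $\theta_i/2$ about $\theta_i$ lies in the sector. By Cauchy's estimates, the Taylor polynomial of $F$ of degree $\ell^2$ approximates $F$ on $J$ within $5^{-\ell^2}$. Summing over the increments proves the error bound. Exactness on constants gives $\sum_jc_{ij}=\theta_i$. ∎
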